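\documentclass[10pt,final]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assn}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{alg}{Algorithm}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\DeltaH}{\Delta_{\mathrm{H}}}

\begin{document}
\title{Global Guarantees for Asynchronous Coverage Control on Planar Graphs with Unequal Speeds of Bounded Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Peters, Wang, Surana and Bullo proposed a coverage scheme for agents that talk only, and sporadically, to a base station. Their convergence theorem bounds neither the time to converge nor the cost of the limit. We bound both for static event likelihoods, planar graphs, and teams with speed ratio $\rho$. Our randomized scheme keeps regions connected, avoids collisions, and converges by an explicit time. Its computation is polynomial for fixed $\eps$ and $\rho$, with an exponent independent of both. If agents of different speeds may have overlapping regions, for example because they fly at different altitudes, then with high probability the limit is within a factor $1+\eps$ of the global optimum. If all regions must be disjoint, the factor is $(1+\eps)\rho$. In that case no factor below $\rho$ is possible, and such a factor is NP-hard to achieve even relative to the best partition. The main ingredient is an approximation scheme for the planar median problem with unequal speeds of bounded ratio.
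\end{abstract}

\section{Introduction}
\subsection{Limit Quality in Multi-Agent Surveillance}
A team can watch a large area by giving each agent a region and letting it plan its own route there. Peters, Wang, Surana and Bullo~\cite{PWSB} showed how to manage such regions safely when agents can only contact a base station, one at a time and at unplanned moments. Their main result \cite[Thm.~4]{PWSB} states that, for a static event likelihood, the regions and their generators converge in finite time to a Pareto optimal partition.

Pareto optimality is a local property. A Pareto optimal partition can cost arbitrarily more than the best one, even with two agents on four vertices. With unequal speeds, the limit in~\cite{PWSB} can also fail to be Pareto optimal (Section~\ref{sec:examples}). We therefore ask how close to the global optimum a team can get under the same communication protocol, and how soon.

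\subsection{Related Literature}
Graph coverage schemes under gossip~\cite{DCFB} and one-to-base station communication~\cite{PFDCB,PWSB} seek locally optimal partitions. For identical speeds, the global problem is the $k$-median problem. Sadeghi, Asghar and Smith~\cite{SAS} obtain a factor close to $5$ by distributed local search among neighboring robots. Among centralized methods, a recent preprint gives $1+2/e+\eps$ in general metrics~\cite{OAI}. On planar graphs, Cohen-Addad, Klein and Mathieu~\cite{CKM} obtain $1+\eps$ by local search; see also~\cite{CPP}. Applied to a mixed team by ignoring speeds, these results lose a further factor $\rho$. Section~\ref{sec:examples} shows that local search cannot avoid this loss, even on trees.

Less is known for unequal speeds. Feldman and Schulman~\cite{FS} give data reduction methods for weighted centers. Chakrabarty, Goyal and Krishnaswamy~\cite{CGK} study the min-max objective and suggest the median version for further study. Embeddings of planar graphs into polylogarithmic~\cite{CLPP} and, recently, logarithmic treewidth~\cite{Le} also apply to median objectives. The usual dynamic programs on these embeddings store rounded distances and take quasi-polynomial time. We know of no earlier polynomial-time approximation scheme for unequal speeds on planar graphs.

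Our construction borrows the radius of Mettu and Plaxton~\cite{MP}, random partitions~\cite{KPR}, additive embeddings~\cite{FKS,CCLMST}, and the rounded counters of Lampis~\cite{Lampis}. Paying for rare, badly cut connections through a coarse fallback follows Cohen-Addad, Feldmann and Saulpic~\cite{CFS}. Shifting interchangeable agents along a path is standard in pebble motion and also appears in~\cite{SAS}.

\subsection{Contributions}
Our positive results assume a planar graph and a static likelihood. The main technical result, Theorem~\ref{thm:place}, computes generators within $1+\eps$ of optimal, with high probability, in time $f(\eps,\rho)N^{O(1)}$ on inputs of size $N$. It uses exactly the given team. The numbers of agents and of distinct speeds are unrestricted.

Theorem~\ref{thm:conv} turns this into a convergence theorem with an explicit time bound and the global factor $(1+\eps)\rho_0$. Here $\rho_0$ is the largest speed ratio between agents whose regions must be disjoint. Theorems~\ref{thm:sets} and~\ref{thm:collide} provide safety guarantees like those in~\cite{PWSB}.

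The model of~\cite{PWSB}, in which any two agents can collide, has $\rho_0=\rho$. For this case the generators could also be computed with~\cite{CKM}. What is new here is the timed, safe convergence and the proof that the factor $\rho$ is optimal (Theorem~\ref{thm:limits}). That theorem also shows that the bound on the speed ratio cannot simply be dropped.

All theorems are proved in the Appendix.

\section{Mission Objectives and Solution Approach}
A team of $m$ agents monitors a planar region in which events occur at random. We want region assignments such that:
\begin{enumerate}
\item regions are connected and together cover the environment,
\item no location stays uncovered for long,
\item agents do not collide, and
\item after a known time, the expected response time is close to the least possible.
\end{enumerate}
The base station first computes target generators. It then prepares a timed schedule that moves the team to them, one target per round in each group of agents that could collide. Each agent receives the schedule at its first exchange. Between moves, agents patrol their regions with any on-board planner.

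\section{Problem Setup}
We use the model of~\cite{PWSB} and add the notion of a layer.

\subsection{Agent Dynamics}
Agent $i$ has maximum speed $s_i$. Time is scaled so that $\min_i s_i=1$, and $\rho:=\max_i s_i$. The team is divided into \emph{layers}, such as flight altitudes, and only agents in the same layer can collide. Let $\rho_0\le\rho$ be the largest speed ratio within a layer. The model of~\cite{PWSB} has a single layer.

\subsection{Communication Protocol}
Agents communicate only with the base station, one at a time, at moments that are not known in advance. Each agent's first exchange occurs by time $\overline\Delta$, and its later exchanges are at most $\overline\Delta$ apart. As in~\cite{PWSB}, agents carry timers and computation takes no mission time. We bound the computation separately.

\subsection{Surveillance Region}
The environment is a connected planar graph $G=(Q,\mathcal E)$ with positive edge weights and $n\ge\max\{m,2\}$ vertices, each representing a cell. For $Q'\subseteq Q$, let $d_{Q'}$ be the distance in the subgraph induced by $Q'$, taken to be $\infty$ if an endpoint is outside $Q'$. Write $d:=d_Q$ and $B(v,x):=\{k: d(k,v)\le x\}$. Let $\tau$ be the diameter of $G$, and let $\overline d\ge\tau$ be its total edge weight.

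The likelihood $\Phi$ is a fixed probability mass function on $Q$. All data are rational, and $N$ is their encoding length.

\subsection{Coverage Regions and Cost}
A \emph{covering} $P=(P_1,\dots,P_m)$ consists of nonempty sets with union $Q$. It is a \emph{partition} if the sets are disjoint. With generators $c\in Q^m$, its cost is
\[
\Hc(c,P):=\sum_{k\in Q}\Phi(k)\min_{i:\,k\in P_i}\frac{d_{P_i}(k,c_i)}{s_i},
\]
where $0\cdot\infty=0$. Following~\cite{PWSB}, $(c,P)$ is \emph{Pareto optimal} if the cost cannot be lowered (i) by changing $c$ alone, or (ii) by replacing $P$ alone with another covering. Let $\Hc^*$ be the minimum of $\Hc$ over all pairs, and define
\[
F(c):=\sum_{k\in Q}\Phi(k)\min_i \frac{d(k,c_i)}{s_i}.
\]
Then $\Hc(c,P)\ge F(c)$, with equality when every $P_i=Q$. Hence $\Hc^*=\min_cF(c)$.

\begin{definition}[Admissible Pair]
The pair $(c,P)$ is \emph{admissible} if $P$ is a covering, each $P_i$ is connected and contains $c_i$, and regions in the same layer are disjoint.
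\end{definition}

With a single layer, an admissible $P$ is a connected partition.

\section{Target Generators}
\label{sec:target}
This section approximately minimizes $F$. Fix a rational $\eps\in(0,1]$. Constants in $O(\log N)$ may depend on $\eps$ and $\rho$, but exponents in $N^{O(1)}$ do not. We use three known results.

\begin{fact}[Random Partitions \cite{KPR,AGGNT}]
\label{f:kpr}
There is an absolute constant $\beta\ge1$ such that, for a weighted planar graph and $D>0$, one can sample in polynomial time a partition of the vertices into sets of diameter at most $D$ under $d$ that separates any $u,v$ with probability at most $\beta d(u,v)/D$.
\end{fact}

\begin{fact}[{Additive Embedding \cite{FKS}, \cite[Thm.~1.3]{CCLMST}}]
\label{f:emb}
For a weighted planar graph of diameter $D$ and $\alpha\in(0,1)$, one can construct in polynomial time a weighted graph of treewidth $O(\alpha^{-4})$ and a map of the vertices into it that increases every distance by an amount in $[0,\alpha D]$.
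\end{fact}

\begin{fact}[Shallow Decompositions \cite{BH}]
\label{f:bal}
For a graph with $p$ vertices and treewidth at most $w$, a rooted binary tree decomposition of width at most $3w+2$ and depth $O(\log p)$ can be found in time $f(w)p^{O(1)}$.
\end{fact}

Round all speeds down to powers of $1+\eps$. Let $\mathcal S$ be the set of rounded speeds, and let $m_s$ agents have rounded speed $s$. Then $q:=|\mathcal S|\le1+\log_{1+\eps}\rho$. A \emph{layout} is a set $X$ of pairs $(v,s)\in Q\times\mathcal S$ with distinct vertices. The cost $F$ extends to layouts by placing an agent of speed $s$ at $v$ for each pair. Set
\[
\theta:=\frac{\eps}{48\rho},\qquad \eta:=\frac{\eps\theta}{88},\qquad
L:=\Big\lceil\frac{1080\beta\rho^2}{\eps\eta}\Big\rceil .
\]

\subsection{Local Scale}
Let $\mu>0$ be a guess for the value of one extra agent. Define $r(v)>0$ as the unique solution of
\begin{equation}
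\label{eq:r}
\sum_{k\in Q}\Phi(k)\,\big(r(v)-d(k,v)\big)_+=\mu,
\end{equation}
where $x_+=\max\{x,0\}$. Let $R(v):=2\rho r(v)$.

Scan the vertices in order of nondecreasing $r$. Make $v$ an \emph{anchor} if $B(v,2R(v))$ is disjoint from $B(a,2R(a))$ for every earlier anchor $a$. Then each $k\in Q$ has an anchor $a$ with
\begin{equation}
\label{eq:anchor}
R(a)\le R(k)\quad\text{and}\quad d(k,a)\le4R(k).
\end{equation}

Split a distance $x$ from $k$ into a near part and a far part:
\[
\psi_k(x):=\min\{x,(2\theta r(k)-x)_+\},\quad \chi_k(x):=x-\psi_k(x).
\]
The near part is at most $\theta r(k)$ and vanishes for $x\ge2\theta r(k)$. The far part is nondecreasing and $2$-Lipschitz, and it vanishes for $x\le\theta r(k)$.

\subsection{Clusters and Distance Estimates}
Draw $\sigma\in\{0,\dots,L-1\}$ and $\xi\in[1,2]$ uniformly and independently. Let $D_h:=2^{\sigma+hL}$ for integer \emph{levels} $h_0\le h\le h_1$. Choose $h_0$ so that $5D_{h_0}$ is below every edge weight and every $\eta r(k)$. Choose $h_1$ so that $D_{h_1}$ exceeds $\tau$ and every $R(k)$.

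Define $\pi_h(v):=a$ if $v\in B(a,\xi R(a))$ for an anchor $a$ with $R(a)\le D_h$, and $\pi_h(v):=v$ otherwise. For $h<h_1$, draw a partition from Fact~\ref{f:kpr} with $D=D_h$, independently of $\xi$. Level $h$ \emph{separates} $u$ and $v$ if this partition separates $\pi_h(u)$ and $\pi_h(v)$. Level $h_1$ separates nothing.

The \emph{clusters} of level $h$ are the classes of vertices not separated by any level $\ge h$. They have diameter at most $5D_h$, since $d(v,\pi_h(v))\le2D_h$. They form a rooted tree whose leaves, at level $h_0$, are singletons. Fix a vertex $x_C$ in each cluster $C$.

For each cluster $C$ of level $h+1>h_0$, build a graph $H_C$:
\begin{enumerate}
\item Apply Fact~\ref{f:emb}, with $\alpha=2^{-L}/20$, to the subgraph induced by $B(x_C,10D_{h+1})$. Keep the component containing the image.
\item Take a decomposition from Fact~\ref{f:bal}. Join any two vertices that share a bag by an edge whose weight is their distance.
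\item Replace each edge weight $x$ by $\lfloor\kappa x/D_h\rfloor+1$. Here $\kappa=O(\log N)$ is an integer bounding the number of bags on any path in any of these decompositions.
\end{enumerate}

Let $W$ be the digraph consisting of disjoint copies of the $H_C$, with edges usable in both directions, and a node $[C]$ for each cluster. For each child $C'$ of $C$, add arcs of length $0$ from $[C']$ to $[C]$ and to the image of $x_{C'}$ in $H_C$. Identify $v\in Q$ with the node of its leaf cluster.

For $k\in Q$ and $h_0\le h<h_1$, let $C'\subseteq C$ be the clusters of levels $h$ and $h+1$ containing $k$. Let $y_h(k)$ be the image of $x_{C'}$ in $H_C$. We estimate $d(k,v)$ by
\[
\hat d_h(k,v):=10D_h+\frac{D_h}{\kappa}\,d_W\big(v,y_h(k)\big).
\]

\subsection{Placement Algorithm}
Each vertex $k$ uses the level $h(k)$ with $D_{h(k)}\le\eta r(k)<D_{h(k)+1}$. Each anchor $a$ also uses the level $h'(a)$ with $D_{h'(a)}\le R(a)<D_{h'(a)+1}$.

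\begin{definition}[Surrogate Cost]
A layout $X$ is \emph{anchored} if every anchor $a$ has some $(v,s)\in X$ with $\hat d_{h'(a)}(a,v)\le23R(a)$. For anchored $X$, let
\begin{multline}
\label{eq:J}
J(X):=\sum_{(v,s)\in X}\sum_{k\in Q}\Phi(k)\frac{\psi_k(d(k,v))}{s}\\
+\sum_{k\in Q}\Phi(k)\min\Big\{27R(k),\min_{(v,s)\in X}\frac{\chi_k(\hat d_{h(k)}(k,v))}{s}\Big\}.
\end{multline}
Otherwise let $J(X):=\infty$.
\end{definition}

The estimates are too coarse for a vertex that lies very close to its generator. The first sum in~\eqref{eq:J} therefore charges each generator the exact near part of every vertex, whether or not it serves that vertex. We will show that an optimal placement pays little twice. The anchors justify the cap $27R(k)$, which applies when $k$ is separated from its generator.

\begin{alg}[Placement]
\label{alg:place}\hfill
\begin{enumerate}
\item If $m=1$ or $\Phi$ has at most $m$ nonzero entries, find an optimal placement directly.
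\item Otherwise let $\phi_0$ be the least positive value of $\Phi$ and $w_0$ the least edge weight. For each power of two $\mu\in[\phi_0w_0/(\rho n),2\tau]$, repeat the following $n$ times: draw the clusters, and compute a placement from $J$ by Proposition~\ref{p:dp} in the Appendix.
\item Return the placement with the least value of $F$.
\end{enumerate}
\end{alg}

\begin{theorem}[Placement]
\label{thm:place}
Let $G$ be planar and let all speeds lie in $[1,\rho]$. Algorithm~\ref{alg:place}, run with $\eps/29$ in place of $\eps$, takes time $f(\eps,\rho)N^{O(1)}$ for some function $f$. It returns $z\in Q^m$ with distinct entries, and $F(z)\le(1+\eps)\Hc^*$ with probability at least $1-2^{-n}$.
\end{theorem}

\section{Dynamic Coverage Update Scheme}
\subsection{Layered Voronoi Covering}
From now on, speeds are the original ones. Let $\underline F$ be $F$ with each speed lowered to the least speed in its layer, so that $F\le\underline F\le\rho_0F$.

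Suppose the entries of $c$ are distinct within each layer. In each layer, give every vertex to the nearest generator of that layer under $d$. Break ties between generators by a fixed order on $Q$. Call the resulting covering $V(c)$.

\begin{proposition}[Voronoi Covering]
\label{p:vor}
The pair $(c,V(c))$ is admissible, and $d_{V_i(c)}(k,c_i)=d(k,c_i)$ for $k\in V_i(c)$. Hence $\Hc(c,V(c))\le\underline F(c)$.
\end{proposition}
\begin{proof}
Let $u$ lie on a shortest path from $c_i$ to $k\in V_i(c)$. A generator of the same layer that beats $c_i$ at $u$ would also beat it at $k$. So the whole path lies in $V_i(c)$, which gives connectivity and the equality of distances. In each layer, $k$ belongs to a nearest generator, whose agent has at least the layer's least speed. This gives the cost bound.
\end{proof}

\subsection{Primary Update Algorithm}
\begin{assn}[Initialization]
\label{a:init}
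At time $0$, the pair $(c,P)=(c^0,P^0)$ is admissible. Each agent is inside its region and knows its region, generator and local likelihood.
\end{assn}

The initial conditions of~\cite{PWSB} are a special case. Fix a holding time $\DeltaH>0$, and define
\[
t_p:=\overline\Delta+\overline d+(p-1)(2\tau+\DeltaH),\qquad p=1,\dots,m.
\]

\begin{alg}[Scheduled One-to-Base Station Update]
\label{alg:update}\hfill
\begin{enumerate}
\item At time $0$, apply Theorem~\ref{thm:place} to $\underline F$ to obtain $z$.
\item (Optional, for one layer with equal speeds.) While moving some $z_i$ within $V_i(z)$ lowers $\Hc$ with the regions held fixed, make that move and recompute $V(z)$.
\item For $p=1,\dots,m$, obtain $c^p$ from $c^{p-1}$ as follows. In each layer, let $Y$ be the set of current generators and $Z$ the set of targets $z_i$. If $Y\ne Z$, choose a shortest path from some $u\in Y\setminus Z$ to some $v\in Z\setminus Y$. Advance each generator of the layer on this path to the position of the next one, and advance the last one to $v$.
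\item At each agent's first exchange, send it $\Phi$, the vectors $c^p$, the chosen paths, and the current time.
\item At time $t_p$, the base station and all agents set $(c,P):=(c^p,V(c^p))$.
\end{enumerate}
\end{alg}

The intervals $[t_p,t_p+\tau)$ are \emph{transfers}. Outside transfers, agent $i$'s \emph{local likelihood} $\Phi_i^A$ is the restriction of $\Phi$ to the vertices at which $i$ attains the minimum in $\Hc(c,P)$, with ties going to the lowest index. During transfers, all local likelihoods are zero and every vertex counts as \emph{uncovered}.

\subsection{Set Properties}
\begin{theorem}[Set Properties]
\label{thm:sets}
Under Assumption~\ref{a:init}, Algorithm~\ref{alg:update} is well-posed for every allowed pattern of exchanges, and:
\begin{enumerate}
\item $(c,P)$ is admissible at all times,
\item the support of $\Phi_i^A$ lies in $P_i$, and the supports of all agents are pairwise disjoint, and
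\item a vertex is uncovered for at most $\tau$ time units at a stretch, after which it stays covered for at least $\DeltaH$.
\end{enumerate}
\end{theorem}

\subsection{Convergence Properties}
The following is our main result.

\begin{theorem}[Convergence]
\label{thm:conv}
Let $G$ be planar, let $\Phi$ be static, and let Assumption~\ref{a:init} hold. Under Algorithm~\ref{alg:update}, all transfers end and $(c,P)$ reaches an admissible limit $(c^*,P^*)$ by time
\[
T:=\overline\Delta+\overline d+m(2\tau+\DeltaH).
\]
With probability at least $1-2^{-n}$,
\[
\Hc(c^*,P^*)\le(1+\eps)\,\rho_0\,\Hc^*.
\]
Apart from the optional step, the computation takes time $f(\eps,\rho)N^{O(1)}$. In particular:
\begin{enumerate}
\item if speeds agree within each layer, the factor is $1+\eps$;
\item with one layer, $P^*$ is a connected partition and the factor is $(1+\eps)\rho$;
\item with one layer and equal speeds, the optional step ends after finitely many moves and makes $(c^*,P^*)$ Pareto optimal as well.
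\end{enumerate}
\end{theorem}

The speed ratio appears both in the factor and in the running time. The next result shows that neither dependence can be removed, unless NP-hard problems are tractable.

\begin{theorem}[Fundamental Limits]
\label{thm:limits}
Fix a constant $\alpha\ge1$.
\begin{enumerate}
\item For every rational $\rho>\alpha$, there is an instance on a tree, with speeds $1$ and $\rho$, in which $\Hc(c,P)>\alpha\Hc^*$ for every $c$ and every partition $P$.
\item For every fixed rational $\rho>\alpha$, on planar graphs with speeds $1$ and $\rho$, it is NP-hard to approximate the least cost of a connected partition within a factor $\alpha$.
\item With unrestricted speeds, it is NP-hard to approximate $\Hc^*$ within a factor $\alpha$, even on trees.
\end{enumerate}
\end{theorem}

Statement 3 is a direct adaptation of the reduction in~\cite{CGK}.

\begin{remark}[Trade-Offs]
Unlike the scheme of~\cite{PWSB}, Algorithm~\ref{alg:update} may raise the cost before time $T$, and it interrupts patrols to move agents. The function $f$ is very large. Randomness affects the cost of the limit, but not safety or the bound $T$.
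\end{remark}

\section{Decomposition-Based Surveillance}
\subsection{Complete Routing Algorithm}
\begin{assn}[Agent Motion]
\label{a:motion}
The on-board planner of agent $i$ keeps it inside $P_i$ and can be interrupted. The agent can wait in a cell. It can also follow any path of weight $x$ from its current cell within time $x/s_i$, entering only the cells on that path.
\end{assn}

\begin{alg}[Motion Protocol]
\label{alg:motion}
Agent $i$ follows its planner except at the following times.
\begin{enumerate}
\item During $[\overline\Delta,t_1)$, and during $[t_p-\tau,t_p)$ for $2\le p\le m$, it takes a shortest path within $P_i$ to $c_i$ and waits there.
\item During transfer $p$, the agents on each layer's chosen path move one at a time from $c^{p-1}_i$ to $c^p_i$, starting with the one nearest the end of the path. A move of weight $x$ gets a time slot of length $x$. All other agents wait.
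\end{enumerate}
\end{alg}

\subsection{Collision Avoidance}
\begin{theorem}[Collision Avoidance]
\label{thm:collide}
Under Assumptions~\ref{a:init} and~\ref{a:motion} and Algorithms~\ref{alg:update} and~\ref{alg:motion}, no two agents of the same layer ever occupy the same cell. Outside transfers, each agent is inside its region.
\end{theorem}

\section{Numerical Examples}
\label{sec:examples}
Both examples can be checked by hand. Likelihoods are given as unnormalized masses, which does not affect cost ratios.

\subsection{Pareto Optimality}
Take the path $k_1k_2k_3k_4$ with unit edges and masses $1,M,M,1$, where $M>1$.

Suppose first that there are two agents of speed $1$. The generators $(k_1,k_3)$ with regions $\{k_1\}$ and $\{k_2,k_3,k_4\}$ are Pareto optimal. They cost $M+1$, whereas $\Hc^*=2$.

Now let the speeds be $3$ and $1$. Start from the generators $(k_2,k_3)$ with regions $\{k_1,k_2\}$ and $\{k_3,k_4\}$, at cost $4/3$. The update of~\cite{PWSB} never changes this pair: a region cannot absorb the other agent's generator, and moving a generator within its region raises the cost. Yet replacing $P_1$ by $Q$ lowers the cost to $1$, so condition (ii) of Pareto optimality fails. Thus \cite[Thm.~4]{PWSB} does not hold as stated for unequal speeds.

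In this second instance, every partition pair other than the one above and its mirror image costs at least $M/3$. So with unequal speeds, no scheme can guarantee both a Pareto optimal partition and a factor depending only on $\rho$.

\subsection{Bounded Coordination}
Fix $1<\alpha<\rho$ and an integer $p$. Take two stars, each with $\Lambda$ leaves and unit edges, and join their hubs by an edge of weight $\rho$. Leaves have mass $\alpha$ in the first star and $1$ in the second. The hubs have no mass. Put one agent of speed $\rho$ at the first hub and $\Lambda$ agents of speed $1$ on the leaves of the second star. Then $F=\alpha\Lambda/\rho$, while exchanging the roles of the stars gives $\Lambda/\rho$.

For large $\Lambda$, no relocation of at most $p$ agents lowers $F$. If the fast agent moves, the first star alone costs at least $\alpha(\Lambda-p)\min\{1,2/\rho\}>\alpha\Lambda/\rho$. If it stays, each newly occupied leaf of the first star saves $\alpha/\rho<1$. At least as many leaves of the second star are then vacant, and each costs at least $1$. Hence local search with moves of bounded size, as in~\cite{SAS,CKM}, cannot guarantee any factor below $\rho$.

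\section{Conclusion}
On planar graphs with a static likelihood and a bounded speed ratio, sporadic contact with a base station suffices to reach a factor $(1+\eps)\rho_0$ of the global optimum, safely and by a known time. The loss of $\rho$ under fully disjoint regions is unavoidable. It disappears when agents of different speeds occupy different layers.

We leave open whether a polynomial-time approximation scheme exists for a fixed number of speeds with unbounded ratio, and whether the dependence on $\eps$ can be made practical.

\section*{Appendix: Proofs}
In Propositions~\ref{p:scale}--\ref{p:dp}, speeds are rounded as in Section~\ref{sec:target}, and step 1 of Algorithm~\ref{alg:place} does not apply. Thus $m\ge2$ and $F^*:=\min F>0$. Fix a minimizer $o\in Q^m$. Let $i(k)$ be an agent attaining the minimum for $k$ in $F(o)$, and let $F_i$ be the cost of the vertices with $i(k)=i$.

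Let $\mu^*$ be the largest decrease of $F(o)$ obtainable by adding one extra agent of speed $1$. Adding it at the most expensive vertex shows that $F^*/n\le\mu^*\le F^*$. Since $\phi_0w_0/\rho\le F^*\le\tau$, the algorithm tries some $\mu\in[\mu^*,2\mu^*)$. Call this value \emph{correct}.

Deleting any agent from $o$ raises the cost by at least $\mu^*$. Indeed, reinsert the agent at a vertex attaining $\mu^*$. Its speed is at least $1$ and the deletion lowered no response time, so reinsertion saves at least $\mu^*$. The result is a placement of the team, and so costs at least $F^*$. In particular, the entries of $o$ are distinct, and $o$ defines a layout $O$.

\begin{proposition}[Structure of the Optimum]
\label{p:scale}
For correct $\mu$, every ball $B(v,R(v))$ contains some $o_i$, and
\[
E:=\sum_{k\in Q}\Phi(k)\sum_{i\ne i(k)}\frac{\psi_k(d(k,o_i))}{s_i}\le3\theta F^*.
\]
\end{proposition}
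\begin{proof}
Suppose $B(v,R(v))$ contains no $o_i$. Then every $k\in B(v,r(v))$ is farther than $\rho r(v)$ from all generators, so its response time exceeds $r(v)$. By~\eqref{eq:r}, an extra agent at $v$ saves more than $\mu\ge\mu^*$, a contradiction.

Equation~\eqref{eq:r} and the triangle inequality give $|r(u)-r(v)|\le d(u,v)$. Equation~\eqref{eq:r} also gives
\begin{equation}
\label{eq:mass}
\sum_{k\in B(v,r(v)/2)}\Phi(k)\le\frac{2\mu}{r(v)}.
\end{equation}
Let $I_k:=\{i: d(k,o_i)\le2\rho\theta r(k)\}$. Since $2\rho\theta\le1/3$, the relation $i\in I_k$ implies $r(k)\le\frac32r(o_i)$ and $d(k,o_i)\le r(o_i)/2$. By~\eqref{eq:mass}, for each $i$,
\begin{equation}
\label{eq:load}
\sum_{k:\,i\in I_k}\Phi(k)r(k)\le3\mu .
\end{equation}

Order the agents by nonincreasing speed. Call $i$ \emph{shadowed} if it belongs to some $I_k$ without being its first element. In that case there is an agent $j\ne i$ with $s_j\ge s_i$ and
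\[
d(o_i,o_j)\le4\rho\theta r(k)\le6\rho\theta r(o_i)\le r(o_i)/8 .
\]
Delete $i$ and let $j$ serve its vertices. Each of their response times grows by at most $r(o_i)/(8s_i)$. By~\eqref{eq:mass}, those in $B(o_i,r(o_i)/2)$ add at most $\mu/4$ to the cost. The others satisfy $r(o_i)<2d(k,o_i)$, so they add at most $F_i/4$. The total increase is at least $\mu^*>\mu/2$, and so $F_i>\mu$. Hence at most $F^*/\mu$ agents are shadowed.

Finally, suppose $\psi_k(d(k,o_i))>0$ for some $i\ne i(k)$. Then $d(k,o_i)<2\theta r(k)$ and $d(k,o_{i(k)})\le\rho\,d(k,o_i)$, so both $i$ and $i(k)$ lie in $I_k$. The inner sum of $E$ therefore has at most $|I_k|-1$ nonzero terms, which is at most the number of shadowed agents in $I_k$. Each term is at most $\theta r(k)$. Summing~\eqref{eq:load} over the shadowed agents gives $E\le3\theta\mu\cdot F^*/\mu$.
\end{proof}

\begin{proposition}[Distance Estimates]
\label{p:est}
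For any $\mu$:
\begin{enumerate}
\item If $k$ and $v$ share a cluster of level $h+1$, then
\[
d(k,v)\le\hat d_h(k,v)\le d(k,v)+22D_h
\]
and $d_W(v,y_h(k))\le K:=\kappa(5\cdot2^L+2)$. Otherwise $\hat d_h(k,v)=\infty$.
\item Given $\sigma$, level $h$ separates $u$ and $v$ with probability at most $5\beta d(u,v)/D_h$.
\item The undirected graph underlying $W$ has treewidth $2^{O(L)}$, and every directed cycle of $W$ has positive length.
\end{enumerate}
\end{proposition}
\begin{proof}
\emph{Statement 1}: Let $C$ be the cluster of level $h+1$ containing $k$. The ball $B(x_C,10D_{h+1})$ induces a planar graph of diameter at most $20D_{h+1}$. It contains all shortest paths between vertices of $C$. So step 1 of the construction of $H_C$ increases their distances by an amount in $[0,D_h]$.

After step 2, vertices whose bags are $j$ tree edges apart are joined by a shortest path with at most $j+1$ edges. This follows by induction on $j$: a shortest path meets the intersection of the first two bags on the tree path, and at most one edge is needed to reach that meeting point. Hence step 3, rescaled by $D_h/\kappa$, adds a further amount in $[0,D_h]$.

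No arc leaves any of the graphs $H_C$. So $v$ reaches $H_C$ only if $v\in C$, and it then enters at the image of $x_{C''}$, where $C''$ is the child of $C$ containing $v$. If $C'$ is the child containing $k$, then
\[
0\le\frac{D_h}{\kappa}d_W(v,y_h(k))-d(x_{C''},x_{C'})\le2D_h .
\]
The claims follow because $|d(x_{C''},x_{C'})-d(k,v)|\le10D_h$ and $d(x_{C''},x_{C'})\le5D_{h+1}$.

\emph{Statement 2}: By Fact~\ref{f:kpr}, it suffices to show that $\mathbb E_\xi\, d(\pi_h(u),\pi_h(v))\le5d(u,v)$. When $\pi_h(u)\ne\pi_h(v)$, bound this distance by
\[
d(u,v)+d(u,\pi_h(u))+d(v,\pi_h(v)).
\]
In this case the second term is nonzero only if $d(u,a)\le\xi R(a)<d(v,a)$, where $a$ is the unique anchor with $u\in B(a,2R(a))$. That event has probability at most $d(u,v)/R(a)$, and the term is at most $2R(a)$. It therefore contributes at most $2d(u,v)$ in expectation. The third term is symmetric.

\emph{Statement 3}: Each $H_C$ has a decomposition of width $2^{O(L)}$. Add $[C]$ to all of its bags. For each child $C'$, create a bag holding $[C]$, $[C']$ and the image of $x_{C'}$. Join it to a bag of $H_C$ containing that image and, unless $C'$ is a leaf, to a bag of $H_{C'}$. This gives a tree decomposition of $W$. Directed cycles stay inside a single $H_C$, where lengths are positive.
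\end{proof}

\begin{proposition}[Surrogate Cost]
\label{p:sur}
Every layout satisfies $F(X)\le J(X)$. For correct $\mu$, the layout $O$ is always anchored, and $\mathbb E\,J(O)\le(1+3\eps)F^*$.
\end{proposition}
\begin{proof}
Let $X$ be anchored and fix $k$. By~\eqref{eq:anchor} and $\hat d_h\ge d$, some vertex of $X$ lies within $27R(k)$ of $k$. So the response time of $k$ is at most the cap in~\eqref{eq:J}. If instead a pair $(v,s)$ attains the minimum for $k$, then its two terms in~\eqref{eq:J} total at least $\Phi(k)d(k,v)/s$, because $\chi_k$ is nondecreasing. Thus $F(X)\le J(X)$.

Now let $\mu$ be correct. Each anchor $a$ has some $o_i\in B(a,R(a))$ by Proposition~\ref{p:scale}. At every level $h>h'(a)$ we have $\pi_h(o_i)=a=\pi_h(a)$. Proposition~\ref{p:est} then gives $\hat d_{h'(a)}(a,o_i)\le23R(a)$, so $O$ is anchored.

Fix $k$, and write $v=o_{i(k)}$, $s=s_{i(k)}$, $x=d(k,v)$ and $\hat x=\hat d_{h(k)}(k,v)$. Suppose that no level above $h(k)$ separates $k$ and $v$. Then
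\[
\hat x\le x+22\eta r(k)=x+\eps\theta r(k)/4 .
\]
If $x\le\theta r(k)/2$, then $\chi_k(\hat x)=0$. Otherwise $\chi_k(\hat x)\le\chi_k(x)+\eps\theta r(k)/2$. In both cases $\chi_k(\hat x)\le\chi_k(x)+\eps x$.

Given $\sigma$, some level above $h(k)$ separates $k$ and $v$ with probability at most $10\beta x/D_{h(k)+1}$, by Proposition~\ref{p:est} and a geometric sum. As $\sigma$ varies, $D_{h(k)+1}$ is uniform over the $L$ smallest powers of two exceeding $\eta r(k)$. The unconditional probability is therefore at most $20\beta x/(L\eta r(k))$. On this event we use the cap $27R(k)=54\rho r(k)$, whose expected contribution is at most
\[
\frac{1080\beta\rho x}{L\eta}\le\frac{\eps x}{\rho}\le\frac{\eps x}{s}.
\]
So the minimum for $k$ in~\eqref{eq:J} has expectation at most $(\chi_k(x)+2\eps x)/s$. The first sum in~\eqref{eq:J} consists of the terms $\Phi(k)\psi_k(x)/s$ and of $E$. By Proposition~\ref{p:scale},
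\[
\mathbb E\,J(O)\le(1+2\eps)F^*+3\theta F^*\le(1+3\eps)F^*.\qedhere
\]
\end{proof}

\begin{proposition}[Optimization]
\label{p:dp}
For any $\mu$ tried by Algorithm~\ref{alg:place} and any draw of the clusters, one can compute in time $f(\eps,\rho)N^{O(1)}$ a vector $z\in Q^m$ with distinct entries and $F(z)\le(1+\eps)J(O)$.
\end{proposition}
\begin{proof}
\emph{Labelings}: A labeling assigns a value $\lambda_s(u)\in\{0,\dots,K,\infty\}$ to each node $u$ of $W$ and each $s\in\mathcal S$, subject to two rules. At a node of $Q$, at most one value is $0$ and the rest are $\infty$. At any other node $u$, each finite value must be \emph{supported}: some arc from a node $u'$ to $u$, of length $\ell$, satisfies $\lambda_s(u)\ge\lambda_s(u')+\ell$. The labeling defines the layout $X(\lambda):=\{(v,s):v\in Q,\ \lambda_s(v)=0\}$.

Cycles have positive length, so following supports backwards ends in $Q$. Hence $\lambda_s(u)$ is at least the distance to $u$ from the vertices of speed $s$ in $X(\lambda)$. Conversely, for any layout, these distances form a labeling once values above $K$ are replaced by $\infty$.

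Substitute labels for these distances in~\eqref{eq:J} and in the anchor test, with cost $\infty$ for a failed test. The resulting cost is a sum of terms that each depend on the labels of one node. By monotonicity it is at least $J(X(\lambda))$. By Proposition~\ref{p:est}, statement 1, equality holds for the distance labeling.

\emph{Dynamic program}: Apply Fact~\ref{f:bal} to $W$, obtaining width $w=2^{O(L)}$ and at most $\kappa'=O(\log N)$ bags on each root-to-leaf path. Put $\delta:=\eps/(2\rho\kappa')$. A node is \emph{settled} at the highest bag containing it. All of its neighbors occur in the subtree of that bag.

At each bag, consider the labelings of the nodes in its subtree in which all settled nodes obey the rules. The \emph{record} of such a labeling lists:
\begin{itemize}
\item the labels in the bag, and which of them are already supported;
\item the exact number of settled layout vertices, which must be at most $m$;
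\item for each $s$, an estimate of how many of them have speed $s$.
\end{itemize}
The estimate is the sum of the children's estimates and the number settled at the bag itself, rounded up to a power of $1+\delta$ unless it is $0$. It is at least the true count, and exceeds it by a factor of at most $(1+\delta)^{\kappa'}\le1+\eps/\rho$.

A record is determined by the children's records and a labeling of the bag that agrees with them. Partial labelings with the same record are therefore interchangeable. Working upwards, we keep for each record one whose settled nodes have the least total cost. At the root, we take the cheapest record whose estimates are at most $(1+\eps/\rho)m_s$ for all $s$. The distance labeling of $O$ qualifies. So we obtain a layout $X$ with $J(X)\le J(O)$, with $|X|\le m$, and with $n_s\le(1+\eps/\rho)m_s$ pairs of each speed $s$.

The number of records per bag is at most
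\[
(2K+4)^{q(w+1)}\,(m+1)\,O(\delta^{-1}\log 2m)^q .
\]
This is $O(m(\ln N)^b)$ for an integer $b$ depending only on $\eps$ and $\rho$, and $(\ln N)^b\le b!\,N$. The numbers $r(v)$ have polynomial encoding length, so there are polynomially many levels. The time bound follows.

\emph{Using the given team}: If the cheapest record has infinite cost, then $J(O)=\infty$ and any distinct vertices will do. Otherwise, assign every vertex to a pair of $X$ that serves it fastest. For each $s$, put agents of speed $s$ on the $\min\{n_s,m_s\}$ pairs of that speed with the largest assigned costs. The remaining pairs of speed $s$ number at most $(\eps/\rho)n_s$. Over all speeds, they carry a cost of at most $(\eps/\rho)F(X)$.

Since $|X|\le m$, enough agents are left to occupy these pairs. Doing so multiplies their cost by at most $\rho$. Put any further agents on distinct unused vertices. By Proposition~\ref{p:sur}, $F(z)\le(1+\eps)F(X)\le(1+\eps)J(O)$.
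\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:place}]
Consider first a run with parameter $\eps$. For correct $\mu$, Propositions~\ref{p:sur} and~\ref{p:dp} give
\[
\mathbb E\,F(z)\le(1+\eps)(1+3\eps)F^*\le(1+7\eps)F^*.
\]
Since $F(z)\ge F^*$, Markov's inequality gives $F(z)\le(1+14\eps)F^*$ with probability at least $1/2$. All $n$ independent draws fail with probability at most $2^{-n}$. Rounding the speeds multiplied the cost of each placement by a factor in $[1,1+\eps]$. So the factor for the original speeds is at most $(1+\eps)(1+14\eps)\le1+29\eps$. Replacing $\eps$ by $\eps/29$ gives the stated bound. Only polynomially many values of $\mu$ are tried.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sets}]
Every agent has the schedule by time $\overline\Delta<t_1$. Step 3 of Algorithm~\ref{alg:update} replaces a layer's generator set $Y$ by $(Y\setminus\{u\})\cup\{v\}$. Generators thus stay distinct within each layer, and $V(c^p)$ is defined. Statement 1 follows from Assumption~\ref{a:init} and Proposition~\ref{p:vor}. Statement 2 holds because each vertex is given to at most one agent, whose region contains it. For statement 3, transfers last $\tau$ and are separated by gaps of $\tau+\DeltaH$.
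\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Each round lowers $|Y\setminus Z|$ by one in every layer where it is positive. So $c^m$ equals $z$ up to a permutation within each layer, and $\underline F(c^m)=\underline F(z)$. The limit is $(c^m,V(c^m))$, and the last transfer ends at $t_m+\tau\le T$. The lowered speeds lie in $[1,\rho]$. By Proposition~\ref{p:vor} and Theorem~\ref{thm:place}, with probability at least $1-2^{-n}$,
\[
\Hc(c^*,P^*)\le\underline F(z)\le(1+\eps)\min\underline F\le(1+\eps)\rho_0\Hc^*.
\]
Statements 1 and 2 are the cases $\rho_0=1$ and $\rho_0=\rho$.

In statement 3, we have $\Hc(z,V(z))=F(z)=\underline F(z)$. An optional move from $z$ to $z'$ keeps the generators distinct and gives $F(z')\le\Hc(z',V(z))<F(z)$. Hence the step terminates and preserves the cost bound. On termination, each $z_i$ minimizes the cost of its own region among the vertices of that region. A generator outside the region does no better. As the regions are disjoint, this is condition (i) of Pareto optimality. Condition (ii) holds because $\Hc(z,\bar P)\ge F(z)$ for every covering $\bar P$. Ties in $V$ depend only on vertices, so both conditions survive the permutation from $z$ to $c^m$.
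\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limits}]
We again use unnormalized masses. In statements 1 and 2, one agent is fast, with speed $\rho$, and all others are slow, with speed $1$.

\emph{Statement 1}: Take a path of $m$ vertices, each of mass $\rho m^3$, with edges of weight $m^{-2}$. Attach to each vertex a leaf of mass $1$ by a unit edge. With the generators on the path, the fast agent can serve all leaves, so $\Hc^*\le(m+1)/\rho$.

Now let $P$ be a partition. A path vertex that is not the generator of its region costs at least $m$. If all path vertices are generators of their regions, then finite cost forces each leaf into the region of its neighbor, and the cost is at least $m-1$. The ratio $\rho(m-1)/(m+1)$ exceeds $\alpha$ for large $m$.

\emph{Statement 2}: We reduce from planar monotone 3-SAT, which is NP-complete~\cite{BK}. In this problem, each clause has only positive or only negative literals. The formula is drawn without crossings, with the variables on a line, the positive clauses above it and the negative clauses below it.

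For a formula with $p$ variables, build a gadget with unit edges. Take vertices $u_0,\dots,u_p$ on the line. For each variable $j$, join a literal vertex $x_j$ above the line and a literal vertex $\bar x_j$ below it to both $u_{j-1}$ and $u_j$. Join a vertex for each clause to its literals. Attach a leaf, called a \emph{post}, to each literal. The gadget is planar; let it have $\nu$ vertices.

Fix an integer $g$ with $\rho(g-1)/(g+1)>\alpha$, and let $A:=\lceil4\rho^2g^2\nu\rceil$. Take $g$ copies of the gadget. Join a new hub to each $u_0$ by an edge of weight $A$. Attach a leaf, called a \emph{tail}, to each $u_p$ by an edge of weight $A^2$. The graph remains planar. The hub and the posts have mass $\rho g$, clauses have mass $\rho g/A$, tails have mass $A^{-2}$, and other vertices have none. There are as many slow agents as posts.

Suppose the formula is satisfiable. Put the fast agent at the hub, and give it all $u_j$, all false literals and all tails. Put the slow agents on the posts. Each true literal joins its post, and each clause joins one of its true literals. This connected partition costs at most
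\[
\frac{g(A+\nu+A^2)}{\rho A^2}+\frac{2\rho g^2\nu}{A}\le\frac{g+1}{\rho}.
\]

Conversely, suppose some partition costs less than $g-1$. The hub and each post must be the generator of its region, since otherwise it alone costs at least $g$. This accounts for all generators. Each clause is served from a post in its own copy, since otherwise it costs at least $g$. A tail in a slow region costs at least $1$, so the fast region contains at least two tails. One of them belongs to a copy that does not contain the fast generator.

In that copy, the fast region contains a simple path from $u_0$ to $u_p$ and no clause vertex. The path therefore uses exactly one literal of each variable. Declare these literals false. Each clause reaches its slow generator through an adjacent literal off the path, and this literal is true. So the formula is satisfiable. The gap between $(g+1)/\rho$ and $g-1$ exceeds $\alpha$.

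\emph{Statement 3}: The following problem is NP-hard~\cite{KM,CGK}. Given a rooted tree with all leaves at depth $h$, decide whether one can choose at most one vertex at each height $0,\dots,h-1$ so that every root-to-leaf path contains a chosen vertex.

Give each of the $\Lambda$ leaves mass $1$ and the other vertices none, and let $\gamma:=\lceil\alpha\Lambda\rceil+2$. Weight the edges so that a vertex of height $j$ is at distance $\gamma^j-1$ from the leaves below it. Use one agent of speed $\gamma^j$ for each $j=0,\dots,h-1$. A valid choice of vertices gives $\Hc^*\le\Lambda$.

Conversely, suppose $F(c)\le\alpha\Lambda$. Two leaves served by the agent of speed $\gamma^j$ are then at most $2\alpha\Lambda\gamma^j<2(\gamma^{j+1}-1)$ apart. So they have the same ancestor at height $j$. These ancestors form a valid choice.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:collide}]
Until $t_1$, each agent stays in its initial region. A shortest path within that region has weight at most $\overline d$, so agent $i$ is at $c^0_i$ at time $t_1$.

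Suppose that each agent $i$ is at $c_i^{p-1}$ at time $t_p$. During transfer $p$, only one agent per layer moves at a time. The interior of its segment contains no generator of that layer, and the agents ahead of it have already advanced. Its route is therefore free of other agents of the layer. The segments have total weight at most $\tau$, so agent $i$ is at $c_i^p$ by time $t_p+\tau$.

The agent then stays in $V_i(c^p)$. If $p<m$, it returns to $c_i^p$ by time $t_{p+1}$, since by Proposition~\ref{p:vor} the return path has weight at most $\tau$. This completes the induction. Outside transfers, agents of the same layer lie in disjoint regions.
\end{proof}

\end{document}
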